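\documentclass[11pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Low}{low}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Sharp S-DRIP Threshold for Sparse Phase Retrieval via the $\ell_q$ $(0<q\le1)$-Analysis Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}\,\,
The $\ell_q$-analysis model estimates a signal with nearly sparse frame coefficients from the magnitudes of linear measurements. Huo and Xiao \cite{HX} gave a condition for its stability in terms of the constants $\theta_-,\theta_+$ of the strong dictionary restricted isometry property (S-DRIP) of order $tk$. Their proof, like the earlier ones for $q=1$, reduces the problem to linear compressed sensing. For $t\ge\frac4{2+q}$, this reduction cannot allow a ratio $\theta_+/\theta_-$ above an explicit number $K=K(t,q)$. We show that the true threshold is larger, and we determine the gap: for large sparsity $k$, the threshold is
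\[
K+\big(4(2-q)+o(1)\big)\log K\qquad(K\to\infty),
\]
uniformly in $q$ and $t$. Below it, recovery is stable for every Parseval frame. Above it, noiseless recovery of a $k$-sparse signal can fail. For $q=1$, the known bound $(\sqrt t+\sqrt{t-1})^2<4t-2$ is replaced by the optimal $4t+(4+o(1))\log t$. We also give a condition valid for every $k$, and show that the condition of \cite{HX} cannot be met except at degenerate sizes.

\section{Introduction}

Real phase retrieval asks for a signal $x_0\in\R^n$, up to sign, given the magnitudes $|Ax_0|$, where $A=[a_1,\dots,a_m]^*\in\R^{m\times n}$. Suppose that $x_0$ has nearly sparse coefficients $D^*x_0$ in a tight frame $D\in\R^{n\times N}$. Then one may use the $\ell_q$-analysis model with $0<q\le1$,
\begin{equation}\label{model}
\min\|D^*x\|_q^q\quad\mbox{subject to}\quad\big\||Ax|-|Ax_0|\big\|_2\le\epsilon .
\end{equation}

Voroninski and Xu \cite{VX} introduced the strong restricted isometry property (S-RIP). It asks that every submatrix with at least half of the rows have restricted isometry bounds $\theta_-,\theta_+$. They showed that Gaussian matrices have this property, and that it gives exact recovery for $q=1$ and $D=I_n$. Gao, Wang and Xu \cite{GWX} proved stability, and Gao \cite{Gao} passed to frames by means of the S-DRIP. At order $tk$, these results require
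\[
\theta_+/\theta_-\le(\sqrt t+\sqrt{t-1})^2 .
\]
For general $q$, Cao and Huang \cite{CH} treated $t\ge2$ (see the account in \cite{HX}). Huo and Xiao \cite[Theorem 4.1]{HX} treated $0<t<\frac43$, under the condition
\begin{equation}\label{HXcond}
\max\{1-\theta_-,\ \theta_+-1\}<\frac{t}{3+2^{2/q-2}-t}.
\end{equation}
More recently, Xia and Xu \cite{XX} obtained real and complex stability results for $D=I_n$ under a different, bi-Lipschitz, hypothesis.

The proofs in \cite{VX,GWX,Gao,HX} divide the rows into two classes, according to whether $\langle a_i,\hat x\rangle$ and $\langle a_i,x_0\rangle$ have the same sign, where $\hat x$ is a minimizer. They discard the smaller class and apply a linear recovery theorem to the larger one. To describe the limit of this method, put $\mu:=1-\frac q2$ and
\begin{equation}\label{psi}
\psi_q(K):=\mu\Big(1-\frac1K\Big)\Big(\frac{q(K-1)}2\Big)^{\frac q{2-q}},\qquad K>1 .
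\end{equation}
This function increases from $0$ to $\infty$. For $t>1$, let $K(t,q)$ be the solution of $\psi_q(K)=t-1$. The bound $\delta_{tk}<\frac{K-1}{K+1}$ on the restricted isometry constant is that of Cai and Zhang \cite{CZ} when $q=1$, where $K=(\sqrt t+\sqrt{t-1})^2$. It is that of Zhang and Li \cite{ZL} when $t=2$. Other orders in the linear problem are studied in \cite{GCN,SX,Wan}. For $t\ge\frac4{2+q}$, examples of the type found by Davies and Gribonval \cite{DG} show that no linear theorem allows a ratio above $K(t,q)$ for all large $k$; see Remark \ref{rem:linear}.

In this paper we use both classes of rows. We prove stable recovery, for large $K=K(t,q)$ and large $k$, whenever
\[
\theta_+/\theta_-\le K+(1-\gamma)\,4(2-q)\log K,
\]
where $\gamma>0$ is arbitrary. For $t\ge\frac4{2+q}$ we show that $1-\gamma$ cannot be replaced by $1+\gamma$. The logarithmic term and its exact coefficient are the main contribution. The regime $K\to\infty$ includes $t\to\infty$ with any $q$, and also $q\to0$ with any fixed $t\ge2$.

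Section \ref{sec:pre} collects notation and auxiliary lemmas. Section \ref{sec:neg} contains the negative results, and Section \ref{sec:pos} the recovery theorem. Section \ref{sec:con} concludes. The main lemma is proved in the appendix.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the coordinate vectors. The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere, and $A_I$ is the submatrix of $A$ with rows in $I$. We let $\sigma_k(z)_q$ be the $\ell_q$ distance from $z$ to the $k$-sparse vectors.

As in \cite{HX}, the frame is normalized by $DD^*=I_n$. Thus $\|D^*x\|=\|x\|$, and
\[
\Gamma(z):=\|z\|^2-\|Dz\|^2
\]
is a positive semidefinite quadratic form that vanishes on the range of $D^*$.

\begin{Definition}\cite[S-DRIP]{Gao}
The matrix $A$ has the S-DRIP of order $s$ with constants $0<\theta_-\le\theta_+$ if
\[
\theta_-\|Dz\|^2\le\|A_IDz\|^2\le\theta_+\|Dz\|^2
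\]
for all $s$-sparse $z\in\R^N$ and all sets $I$ of at least $m/2$ rows. For $D=I_n$ this is the S-RIP.
\end{Definition}

The customary restriction $\theta_\pm<2$ is a matter of scaling, and we omit it. Order $tk$ means order $s:=\lceil tk\rceil$. We put $m_0:=\lceil m/2\rceil$.

Suppose that $\|D^*\hat x\|_q\le\|D^*x_0\|_q$, and set
\begin{equation}\label{uv}
u:=D^*(\hat x-x_0),\qquad v:=D^*(\hat x+x_0),\qquad\sigma:=\sigma_k(D^*x_0)_q .
\end{equation}
If $T$ contains the positions of the $k$ largest entries of $|D^*x_0|$, the triangle inequality for $\|\cdot\|_q^q$ gives
\begin{equation}\label{cone}
\|u_{T^c}\|_q^q\le\|(D^*x_0)_T\|_q^q-\|(D^*\hat x)_T\|_q^q+2\sigma^q
\le\min\{\|u_T\|_q^q,\|v_T\|_q^q\}+2\sigma^q .
\end{equation}

We need three known facts from probability.

\begin{Lemma}[Kolmogorov; {\cite[Lemma 8.1]{LT}}]\label{lem:kol}
For each $\gamma>0$ there is $C_\gamma$ with the following property. Let $W$ be a finite sum of independent centered variables, each bounded by $a$ in modulus, and let $\Var W=\varsigma^2>0$. If $y\ge C_\gamma\varsigma$ and $ya\le\varsigma^2/C_\gamma$, then
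\[
\Prob(W>y)\ge\exp\big(-(1+\gamma)y^2/(2\varsigma^2)\big).
\]
\end{Lemma}

\begin{Lemma}[Efron--Stein; {\cite[Theorem 3.1]{BLM}}]\label{lem:es}
Let $\Xi$ be a square integrable function of finitely many independent variables. Let $\Xi^{(j)}$ be its value after the $j$th variable is replaced by an independent copy. Then $\Var\Xi\le\sum_j\E(\Xi-\Xi^{(j)})_+^2$.
\end{Lemma}

\begin{Lemma}[Pivotal sampling; \cite{DT}]\label{lem:piv}
Let $p$ be a vector with entries in $[0,1]$ and integer sum. There is a random $0$--$1$ vector $\eta$ with the same sum such that $\eta-p$ is a finite sum of $2$-sparse martingale differences.
\end{Lemma}

\begin{proof}
While two entries $i,j$ are fractional, move along $\pm(e_i-e_j)$ until one of them reaches $0$ or $1$. Choose the direction at random so that the step has mean zero. Each step removes a fractional entry, and a single fractional entry cannot remain because the sum is an integer.
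\end{proof}

The next lemma replaces a vector satisfying (\ref{cone}) by a random sparse vector. It is a probabilistic form, in the manner of Maurey's empirical method, of the sparse convex decompositions in \cite{CZ,ZL}.

\begin{Lemma}\label{lem:sp}
Let $K>1$, $\nu:=\frac K{K-1}$, $\delta>0$, $\sigma\ge0$ and $|T|=\ell\ge1$. Suppose that $\|u_{T^c}\|_q^q\le\|u_T\|_q^q+2\sigma^q$. Let $\tau>0$ be such that the numbers $p_j:=\min\{1,|u_j|/\tau\}$ satisfy
\[
\sum_{j\notin T}p_j=(\psi_q(K)+\delta)\ell .
\]
Put $H:=T\cup\{j:|u_j|\ge\tau\}$, $h:=u_H$ and $r:=u-h$. For $j\notin H$ let $\eta_j$ be $0$--$1$ variables with means $p_j$, and define
\[
w:=\tau\sum_{j\notin H}\sgn(u_j)\eta_je_j,\qquad z:=\nu h+\mu w .
\]
Then
\begin{equation}\label{sp1}
\E\|z-u\|^2\le\frac1K\E\|z\|^2+\rho^2,\qquad\rho:=\frac{2^{1/q}\sigma}{(\delta\ell)^{1/q-1/2}} .
\end{equation}
Moreover, every quadratic form $\Phi$ satisfies
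\begin{equation}\label{sp2}
\E\Phi(z-u)=\E\Phi\big((\nu-1)h-(1-\mu)w\big)+(1-q)\E\Phi(w-r).
\end{equation}
\end{Lemma}

\begin{proof}
Since $\E w=r$, the vectors $z-u$ and $(\nu-1)h-(1-\mu)w$ have the same mean. Their centered parts are $\mu(w-r)$ and $-(1-\mu)(w-r)$. As $\mu^2-(1-\mu)^2=1-q$, we obtain (\ref{sp2}).

Put $c:=\mu\tau/\nu$, $y_j:=|u_j|/c$ and $\phi_j:=c^{-2}\big[K^{-1}\E z_j^2-\E(z_j-u_j)^2\big]$. For $j\notin H$ we have $\nu p_j=\mu y_j$, $\E z_j=\mu u_j$ and $\E z_j^2=c^2\nu\mu y_j$. The weighted AM--GM inequality $(1-q)y^2+y^q\ge(2-q)y$ gives
\[
\phi_j=(1-q)y_j^2-\mu y_j\ge\nu p_j-y_j^q .
\]
For $j\in H$ we have $\phi_j=y_j^2/(K-1)$, and $z_j=\nu u_j$ maximizes $K^{-1}z_j^2-(z_j-u_j)^2$. If $|u_j|=\tau$, comparison with the choice $z_j=\mu u_j$ and the preceding calculation with $p_j=1$ give $\phi_j\ge\nu-y_j^q$. By monotonicity in $y_j$, this holds for all $j\in H\setminus T$.

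The function $y^q-y^2/(K-1)$ has its maximum $\nu\psi_q(K)$ at $y^{2-q}=q(K-1)/2$. Hence $\phi_j\ge y_j^q-\nu\psi_q(K)$ for $j\in T$. Summing over all $j$,
\[
K^{-1}\E\|z\|^2-\E\|z-u\|^2\ge\delta\ell c^2-2\sigma^qc^{2-q}.
\]
If the right side is negative, then $c^q<2\sigma^q/(\delta\ell)$, and so $2\sigma^qc^{2-q}\le\rho^2$. This proves (\ref{sp1}).
\end{proof}

\section{Limits of the S-DRIP for Exact Recovery}\label{sec:neg}

In this section we explain why orders $t<\frac43$ have to be abandoned in (\ref{HXcond}). We then bound the ratio that any S-DRIP theorem can allow.

\subsection{The Case of Small Ratio}

The averaging step in the next proof is taken from Xia, Xu and Xu \cite[Theorem 2.2]{XXX}.

\begin{Theorem}\label{thm:three}
Let $n\ge2$ and $m\ge6$. If $A$ has the S-DRIP of order at least $2$, then $\theta_+\ge3\theta_-$.
\end{Theorem}

\begin{proof}
Suppose that $\theta_-=1$ and $\theta_+<3$. The S-DRIP holds on the plane spanned by two independent columns of $D$. The squared norms of the projections of the $a_i$ onto this plane sum to less than $6$. The mean of $\min\{\cos^2\phi,\sin^2\phi\}$ is $\frac12-\frac1\pi$. So some orthonormal basis $x,y$ of the plane satisfies
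\[
\sum_i\min\{\langle a_i,x\rangle^2,\langle a_i,y\rangle^2\}<6\Big(\frac12-\frac1\pi\Big)<1.1 .
\]
After exchanging $x$ and $y$ if necessary, there is $S$ with $J:=|S|-m_0\ge0$ and $\|A_Sx\|^2+\|A_{S^c}y\|^2<1.1$. Averaging over the $m_0$-element subsets of $S$ gives $\|A_Sx\|^2\ge|S|/m_0$. Therefore $J<m_0/10$ and $\|A_{S^c}y\|^2<0.1$.

Enlarging $S^c$ to $m_0$ rows takes $J$ rows of $S$ if $m$ is even, and $J+1$ rows if $m$ is odd. In the odd case $m_0\ge4$, so in both cases this is at most $|S|/4$ rows. Choose those with the smallest $|\langle a_i,y\rangle|$. The lower S-DRIP bound gives $1\le0.1+\frac34$, a contradiction.
\end{proof}

\begin{Remark}\label{rem:vac}
For $t<\frac43$, the right side of (\ref{HXcond}) is less than $\frac12$, which forces $\theta_+<3\theta_-$. Hence no matrix satisfies the hypothesis of \cite[Theorem 4.1]{HX} when $n\ge2$, $m\ge6$ and $\lceil tk\rceil\ge2$.
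\end{Remark}

\subsection{The Case of Large Ratio}

\begin{Theorem}\label{thm:fail}
For each $\gamma\in(0,1)$ there is $K_0$ with the following property. Let $0<q\le1$, $t\ge\frac4{2+q}$ and $K=K(t,q)\ge K_0$. For every sufficiently large $k$, there is a matrix $A$ having the S-RIP of order $tk$ with
\[
\theta_+/\theta_-\le K+(1+\gamma)\,4(2-q)\log K,
\]
and there are a $k$-sparse $x_0$ and a vector $\hat x$ with $|A\hat x|=|Ax_0|$ and $\|\hat x\|_q<\|x_0\|_q$.
\end{Theorem}

\begin{proof}
Write $L:=\log K$, and note that $4(2-q)=8\mu$. Constants in $O(\cdot)$ depend only on $\gamma$, and $K$ is large in terms of $\gamma$.

\emph{Step 1: the signals.}
The assumption on $t$ is equivalent to $K\ge1+2/q$. Thus $a:=(q(K-1)/2)^{1/(2-q)}\ge1$. Let $M:=\lceil a^q(k-1)\rceil-1$. Divide the coordinates of $\R^{k+M}$ into an index $0$, a set $T_0$ of size $k-1$, and a set $T_1$ of size $M$. For a large number $\Omega$, put
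\[
x_0:=\Omega e_0+a\mathbf1_{T_0},\qquad\hat x:=\Omega e_0-\mathbf1_{T_1},\qquad u:=x_0-\hat x .
\]
Then $\|\hat x\|_q<\|x_0\|_q$. By (\ref{psi}), as $k\to\infty$,
\begin{equation}\label{lim}
\frac{k-1+M-s}{\|u\|^2}\longrightarrow\frac{a^q-(t-1)}{a^2+a^q}=\frac1K .
\end{equation}
Fix $k$ so large that the left side is at least $1/(K+1)$.

Let $\bar u:=u/\|u\|$. Let $\bar r$ be the unit vector in the span of $\mathbf1_{T_0},\mathbf1_{T_1}$ that is orthogonal to $u$ and positive on $T_1$. On $T_1$ we have $\bar r=c\bar u$, where
\[
c^2=(k-1)a^2/M\ge q(K-1)/2 .
\]
Let $W:=\{e_0,\bar u,\bar r\}^\perp$. For an $s$-sparse unit vector $z$, write
\[
z=\alpha_0e_0+\alpha_1\bar u+\alpha_2\bar r+z',\quad z'\in W,\qquad\omega:=\|z'\|,\qquad d:=(1-\alpha_1^2)^{1/2}.
\]
We claim that
\begin{equation}\label{geom}
d^2\ge\frac1{K+1},\qquad\mbox{and}\qquad\omega^2\le\big(\mu+O(K^{-1/4})\big)d^2\ \mbox{ if }\ d^2\le\frac{1+K^{-1/2}}K .
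\end{equation}
For $i=0,1$, let $Z_i$ be the zero set of $z$ in $T_i$, and let $\pi_i:=\|\bar u_{Z_i}\|^2$. Counting zeros gives $a^{-2}\pi_0+\pi_1\ge1/(K+1)$. The Cauchy--Schwarz inequality gives $\pi_0+\pi_1\le d^2$. The first claim follows.

If $a^2<2$, then $q<4/(K-1)$, and the second claim follows from $\omega\le d$. If $a^2\ge2$, then $\pi_1\ge2/(K+1)-d^2\ge1/K-O(K^{-3/2})$. The vector $z-\alpha_1\bar u$ equals $-\alpha_1\bar u$ on $Z_1$. Off $Z_1$, its squared norm is $d^2-\alpha_1^2\pi_1=O(K^{-3/2})$. Taking its inner product with $\bar r$, we get
\[
|\alpha_2|\ge c|\alpha_1|\pi_1-O(K^{-3/4})\ge\sqrt{q/(2K)}-O(K^{-3/4}).
\]
Since $\omega^2\le d^2-\alpha_2^2$, this proves (\ref{geom}).

\emph{Step 2: a continuum of rows.}
Choose $B\in[2+\frac\gamma4,2+\frac\gamma2]$ so that $\lambda:=B/K$ is rational, and put $\kappa_1:=K+(4B+\gamma)\mu L$. Let $U$ be uniform on $[-\sqrt3,\sqrt3]$, let $g_0$ be standard normal, and let $g_W$ be standard Gaussian in $W$, all independent. Define
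\[
b:=\sqrt{\kappa_1}\,(e_0+U\bar r)+\sqrt{\kappa_1-2BL}\;g_W,\qquad
b':=\sqrt K\,\bar u+L^{1/4}g_0\bar r+\sqrt{2BL}\;g_W .
\]
Take a nonatomic measure space with two parts, of masses $1+\lambda$ and $1-\lambda$. Let $\mathbf b$ be distributed as $b$ on the first part and as $b'$ on the second. The second moments are diagonal in our orthogonal decomposition, so
\begin{equation}\label{upper}
\int\langle\mathbf b,z\rangle^2\le(1+\lambda)\kappa_1+\sqrt L<K+(1+\gamma)8\mu L .
\end{equation}
We shall prove that
\begin{equation}\label{lower}
F(z):=\inf\Big\{\int\langle\mathbf b,z\rangle^2\varphi:\ 0\le\varphi\le1,\ \int\varphi=1\Big\}\ge1 .
\end{equation}
Put $V:=\langle b,z\rangle$ and $V':=\langle b',z\rangle$. With $g$ standard normal and independent of $U$,
\[
V=\sqrt{\kappa_1}(\alpha_0+\alpha_2U)+\sqrt{\kappa_1-2BL}\;\omega g .
\]

\emph{Step 3: the case $d\le1/L$.}
Let $\Theta:=\kappa_1(2d+\omega\sqrt{2L})^2=O(K/L)$. Since $|V|\le\sqrt{\kappa_1}(2d+\omega|g|)$,
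\[
\E(V^2-\Theta)_+\le\kappa_1d^2\,\E\big[(2+|g|)^2\mathbf1_{\{|g|>\sqrt{2L}\}}\big]=O(\sqrt L)\,d^2 .
\]
The variable $V'$ is Gaussian with mean $\sqrt K\alpha_1$ and variance at most $1$. Hence $\Prob(V'^2<\Theta)\le e^{-K/8}$. Integrating the inequality $y\varphi\ge\min\{y,\Theta\}-\Theta(1-\varphi)$, valid for $y\ge0$, gives
\begin{align*}
F(z)&\ge\E V^2-\E(V^2-\Theta)_+-(\lambda+e^{-K/8})\Theta\\
&\ge\big(\kappa_1-O(\sqrt L)\big)d^2-4BL\omega^2 .
\end{align*}
If $d^2>(1+K^{-1/2})/K$, this is at least $(K-O(L))d^2\ge1$. Otherwise, by (\ref{geom}), it is at least $(K+\gamma\mu L-O(\sqrt L))/(K+1)\ge1$.

\emph{Step 4: the case $d>1/L$.}
First we note that $\Prob(|V|\le K^{1/4})=O(L^2K^{-1/4})$. Indeed, if $\max\{|\alpha_2|,\omega\}\ge L^{-2}$, then $V$ has density $O(L^2/\sqrt K)$. Otherwise $|\alpha_0|\ge1/(2L)$, and $|V|\le K^{1/4}$ forces $|g|\ge L/4$.

Let $\varphi$ be admissible in (\ref{lower}). Its mass on the first part is at least $\lambda$. If this mass is at least $K^{-1/8}$, the first part contributes at least
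\[
K^{1/2}\big(K^{-1/8}-O(L^2K^{-1/4})\big)\ge1 .
\]
Otherwise $1-\varphi$ has mass at most $K^{-1/8}$ on the second part. By the Cauchy--Schwarz inequality and $\E V'^4\le3(\E V'^2)^2$, that part contributes at least $(1-O(K^{-1/16}))\E V'^2$. Here
\[
\E V'^2=K\alpha_1^2+\sqrt L\,\alpha_2^2+By^2,\qquad y:=\omega\sqrt{2L}.
\]
We may therefore assume $\E V'^2<2$. Then $y<1$, $|\alpha_2|=O(L^{-1/4})$ and $|\alpha_0|=1-O(L^{-1/2})$. Outside the set $\{|g|>\sqrt{2L}\}$, which has mass $O(1/(K\sqrt L))$, we have $V^2\ge K\big((1-y)^2-O(L^{-1/4})\big)$. The two parts together thus contribute at least
\[
B(1-y)^2+By^2-O(L^{-1/4})\ge B/2-O(L^{-1/4})\ge1 .
\]
This proves (\ref{lower}).

\emph{Step 5: finitely many rows.}
An $L^2$ perturbation of $\mathbf b$ changes $\sqrt{F(z)}$ and $(\int\langle\mathbf b,z\rangle^2)^{1/2}$ by at most its $L^2$ norm, uniformly over unit vectors $z$. We have $b\perp x_0-\hat x$ and $b'\perp e_0$. The direction of $x_0+\hat x$ tends to $e_0$ as $\Omega\to\infty$. So projecting $b'$ onto $(x_0+\hat x)^\perp$ is an arbitrarily small perturbation.

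Next approximate the two random vectors in $L^2$, within their respective hyperplanes, by vectors taking finitely many values with rational probabilities. For a suitable even $m$, the measure space splits into $m$ cells of mass $2/m$ on which $\mathbf b$ is constant. Take these constants, multiplied by $\sqrt{2/m}$, as the rows of $A$. Every row is orthogonal to $x_0-\hat x$ or to $x_0+\hat x$, so $|A\hat x|=|Ax_0|$. Any $m/2$ cells give an admissible $\varphi$. Since the last inequality in (\ref{upper}) is strict, the theorem follows.
\end{proof}

\begin{Remark}\label{rem:linear}
The two-level vector $u$ is of the type used in \cite{DG,CZ}. By (\ref{lim}), the projection $I-\bar u\bar u^*$ has restricted isometry bounds $1/K-o(1)$ and $1$ at order $tk$, as $k\to\infty$. It maps $x_0$ and $\hat x$ to the same point. Hence, for $t\ge\frac4{2+q}$, applying a linear theorem to one submatrix with bounds $\theta_\pm$ cannot allow a ratio above $K$ for all large $k$.
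\end{Remark}

\section{Sharp S-DRIP for Stable Recovery of Real Dictionary-Sparse Signals}\label{sec:pos}

We now show that recovery is stable up to the ratio at which Theorem \ref{thm:fail} produces failure, apart from $o(\log K)$.

\begin{Theorem}\label{thm:main}
Let $0<q\le1$, $t>1$, $K=K(t,q)$ and $\gamma\in(0,1)$. There are numbers $K_0(\gamma)$ and $k_0(t,q,\gamma)$ with the following property. Let $DD^*=I_n$, and let $A$ have the S-DRIP of order $tk$ with constants $\theta_\pm$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\theta_+/\theta_-<K$, or $m$ is even and $\theta_+/\theta_-<K+1$;
\item[(b)] $K\ge K_0$, $k\ge k_0$, and
\[
\theta_+/\theta_-\le K+(1-\gamma)\,4(2-q)\log K .
\]
\end{enumerate}
Then, for every $x_0\in\R^n$, every solution $\hat x$ of (\ref{model}) satisfies
\begin{equation}\label{err}
\min\{\|\hat x-x_0\|,\|\hat x+x_0\|\}\le c_1\epsilon+c_2\frac{\sigma_k(D^*x_0)_q}{k^{1/q-1/2}},
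\end{equation}
where $c_1,c_2$ depend only on $q,t,\theta_\pm$ and, in case (b), on $\gamma$.
\end{Theorem}

Part (b) rests on the following noiseless statement, whose proof is given in the appendix.

\begin{Lemma}\label{lem:key}
For each $\gamma\in(0,\frac1{10}]$ there is $K_0$ with the following property. Let $K\ge K_0$, $0<q\le1$, $t>1+\psi_q(K)$ and
\[
\kappa:=K+(1-5\gamma)8\mu\log K .
\]
Then there is $C=C(q,t,K,\gamma)$ such that
\[
\min\{\|\hat x-x_0\|,\|\hat x+x_0\|\}\le C\,\frac{\sigma_k(D^*x_0)_q}{k^{1/q-1/2}}
\]
whenever $k\ge C$, the matrix $A$ has the S-DRIP of order $tk$ with constants $1,\kappa$, $|A\hat x|=|Ax_0|$, and $\|D^*\hat x\|_q\le\|D^*x_0\|_q$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $x_0$ is feasible, $\|D^*\hat x\|_q\le\|D^*x_0\|_q$. After replacing $\hat x$ by $-\hat x$ if necessary, the set $S:=\{i:\langle a_i,\hat x\rangle\langle a_i,x_0\rangle\ge0\}$ has at least $m_0$ elements. Feasibility of $\hat x$ reads
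\begin{equation}\label{split}
\|A_S(\hat x-x_0)\|^2+\|A_{S^c}(\hat x+x_0)\|^2\le\epsilon^2 .
\end{equation}

(a) Let $\Theta:=\theta_+-\theta_-$ if $m$ is even, and $\Theta:=\theta_+$ otherwise. Choose $I\subseteq S$ with $|I|=m_0$, and put
\[
P(x):=\|A_IDx\|^2+\theta_-\Gamma(x).
\]
For even $m$, the lower S-DRIP bound applies to $I^c$ as well. In either case, therefore, $\Theta\ge\theta_-$ and $\theta_-\|x\|^2\le P(x)\le\Theta\|x\|^2$ for $s$-sparse $x$. With the notation (\ref{uv}), we have $P(u)\le\epsilon^2$. If $u$ is $s$-sparse, then $\|u\|\le\epsilon/\sqrt{\theta_-}$. Assume that it is not.

Let $K_1:=\frac12(K+\Theta/\theta_-)$ and $\delta:=t-1-\psi_q(K_1)>0$. Let $T$ index the $k$ largest entries of $|D^*x_0|$. By continuity there is $\tau>0$ with
\[
\sum_{j\notin T}\min\{1,|u_j|/\tau\}=s-k\ge(\psi_q(K_1)+\delta)k .
\]
Apply Lemma \ref{lem:sp} with $K_1$, taking $\eta$ from Lemma \ref{lem:piv}. Every linear combination of $h$ and $w$ is $s$-sparse, and $w-r$ is a sum of $2$-sparse martingale differences. So both terms on the right of (\ref{sp2}) are nonnegative for $\Phi=\Theta\|\cdot\|^2-P$. Writing $Z^2:=\E\|z\|^2$ and using (\ref{sp1}), we obtain
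\[
\sqrt{\theta_-}\,Z\le(\E P(z))^{1/2}\le\epsilon+(\E P(z-u))^{1/2}\le\epsilon+\sqrt\Theta\,\big(Z/\sqrt{K_1}+\rho\big).
\]
Finally, $\|u\|\le2\|\nu h+\mu r\|\le2Z$. This gives (\ref{err}) with
\[
c_1=\frac2{\sqrt{\theta_-}-\sqrt{\Theta/K_1}},\qquad c_2=\frac{2^{1/q}\sqrt\Theta}{\delta^{1/q-1/2}}\,c_1 .
\]

(b) We use Lemma \ref{lem:key} with $K-1$ and $\gamma/10$ in place of $K$ and $\gamma$. For large $K$, the resulting $\kappa$ exceeds $\theta_+/\theta_-$. Put
\[
c_1:=\frac{1+\sqrt\kappa}{\sqrt{\kappa\theta_-}-\sqrt{\theta_+}},
\]
and let $d$ be the left side of (\ref{err}). We may assume $d>c_1\epsilon$.

Form $\tilde A$ by projecting the rows in $S$ onto $(\hat x-x_0)^\perp$ and the other rows onto $(\hat x+x_0)^\perp$. Then $|\tilde A\hat x|=|\tilde Ax_0|$. By (\ref{split}), the Frobenius norm of $\tilde A-A$ is at most $\epsilon/d<1/c_1$. So $\tilde A$ has the S-DRIP with constants $(\sqrt{\theta_-}-1/c_1)^2$ and $(\sqrt{\theta_+}+1/c_1)^2$, whose ratio is $\kappa$. After rescaling $\tilde A$, Lemma \ref{lem:key} gives (\ref{err}) with $k_0=c_2=C$.
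\end{proof}

\begin{Remark}
If $\epsilon=0$ and $D^*x_0$ is $k$-sparse, then (\ref{err}) gives $\hat x=\pm x_0$. Theorems \ref{thm:fail} and \ref{thm:main} therefore identify the threshold for both exact and stable recovery when $t\ge\frac4{2+q}$. It is $K+(4(2-q)+o(1))\log K$, where $k\to\infty$ first and then $K\to\infty$.
\end{Remark}

\begin{Remark}
In contrast with Remark \ref{rem:vac}, the hypotheses of Theorem \ref{thm:main} can be met. Gaussian matrices with $m$ of order $tk\log(n/k)$ have the S-RIP of order $tk$ with high probability, with constants independent of $t$ \cite[Theorem 2.1]{VX}. Moreover, $K(t,q)\to\infty$ as $t\to\infty$.
\end{Remark}

For $q=1$ we have $K=4t+O(1)$. Taking $D=I_n$ gives the following sharpening of the results in \cite{VX,GWX}.

\begin{Corollary}
Let $\gamma\in(0,1)$, let $t$ be large in terms of $\gamma$, and let $k$ be large in terms of $t$ and $\gamma$. If $A$ has the S-RIP of order $tk$ with
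\[
\theta_+/\theta_-\le4t+(4-\gamma)\log t,
\]
then every solution of (\ref{model}) with $q=1$ and $D=I_n$ satisfies
\[
\min\{\|\hat x-x_0\|,\|\hat x+x_0\|\}\le c_1\epsilon+c_2\frac{\sigma_k(x_0)_1}{\sqrt k}.
\]
The statement is false with $4+\gamma$ in place of $4-\gamma$.
\end{Corollary}

\section{Conclusion}\label{sec:con}

We have determined the S-DRIP threshold of the real $\ell_q$-analysis model up to $o(\log K)$. It exceeds the linear threshold $K$ by $(4(2-q)+o(1))\log K$. The result is asymptotic: we have not made $K_0$, $k_0$ or the constant $c_2$ in case (b) explicit. At arbitrary $K$ and $k$ we prove only case (a). The exact threshold at moderate $K$, and sharpness for $t<\frac4{2+q}$, are not settled here.

\appendix
\section{The Proof of Lemma \ref{lem:key}}

The larger sign class has $J$ more rows than the S-DRIP requires. We may delete its $J$ largest measurements, or add its $J$ smallest measurements to the other class. We show that the two resulting lower bounds are incompatible with the upper bound $\kappa$.

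\begin{proof}[Proof of Lemma \ref{lem:key}]
Suppose that no $C$ works. With the notation (\ref{uv}), there is then a sequence of instances in which $k\to\infty$, $u,v\ne0$, and
\[
\sigma/k^{1/q-1/2}=o(\min\{\|u\|,\|v\|\}).
\]
Throughout, $o(1)$ refers to this sequence, with $q,t,K$ fixed. Constants in $O(\cdot)$ depend only on $\gamma$, and $L:=\log K$. All inequalities are asserted for $K\ge K_0(\gamma)$ and sufficiently far along the sequence.

After changing the sign of $\hat x$ if necessary, there is $S$ with
\[
J:=|S|-m_0\ge0,\qquad A_SDu=0,\qquad A_{S^c}Dv=0 .
\]
Scale the signals so that $\|u\|=1$. Let $b_i:=D^*a_i$, and define
\[
Q(x):=\sum_{i\in S}\langle b_i,x\rangle^2,\qquad P:=Q+\Gamma,\qquad R(x):=\sum_{i\notin S}\langle b_i,x\rangle^2+\Gamma(x).
\]
These forms are positive semidefinite, and $P(u)=R(v)=0$. Let $\Top(x)$ and $\Low(x)$ be the sums of the $J$ largest and the $J$ smallest of the numbers $\langle b_i,x\rangle^2$, $i\in S$. For $s$-sparse $x$,
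\begin{align}
P(x)+R(x)&\le\kappa\|x\|^2,\label{A1}\\
P(x)&\ge\|x\|^2+\Top(x),\label{A2}\\
R(x)+\Low(x)&\ge(1-\kappa/m_0)\|x\|^2 .\label{A3}
\end{align}
The first inequality uses $\kappa\ge2$. The second comes from deleting the $J$ largest terms in $S$. For the third, add the $J$ smallest terms in $S$ to $S^c$. If $m$ is odd, add also the next smallest, which is at most $Q(x)/m_0$.

Let $y\in\R^S$ be a unit vector and $b(y):=\sum_iy_ib_i$. By (\ref{A1}), any $s$ entries of $b(y)$ have sum of squares at most $\kappa$. Therefore
\begin{equation}\label{A4}
\sum_j\pi_j\,b(y)_j^2\le\kappa\Big\lceil\frac1s\sum_j\pi_j\Big\rceil\qquad\mbox{for all weights }\pi_j\in[0,1].
\end{equation}

\emph{Step 1: two quantities with a small sum.}
Write $\psi:=\psi_q(K)$, and fix $\delta>0$ with $(1+\delta)(1+\psi+2\delta)\le t$. By (\ref{A2}), $u$ has more than $s$ nonzero entries. Let $T$ index the $\ell:=k+\lfloor\delta k\rfloor$ largest entries of $|D^*x_0|$. By continuity we can choose $\tau$ as in Lemma \ref{lem:sp}. We use the notation of that lemma, now with \emph{independent} $\eta_j$. Since $\min\{1,y\}\le y^q$, inequality (\ref{cone}) gives
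\[
(\psi+\delta)\ell\tau^q\le\ell^{1-q/2}+2\sigma^q .
\]
So $k\tau^2$ is bounded along the sequence. Also $\rho=o(1)$.

Let $n_\eta:=\sum_j\eta_j$, and call an outcome \emph{regular} if $|H|+n_\eta\le s$. The variable $|H|+n_\eta$ has mean at most $s-\delta\ell$ and variance at most $s$. Hence outcomes are regular with probability $1-o(1)$.

Let $x$ be a combination of $h$ and $w$ with fixed coefficients. Then $\|x\|^2$ is at most a fixed multiple of $1+n_\eta/k$. Splitting $x$ into $s$-sparse blocks gives $(P+R)(x)\le\kappa(2+n_\eta/s)\|x\|^2$. These bounds have bounded second moments along the sequence. Thus (\ref{A1}) and (\ref{A2}) hold for such $x$ in expectation, up to $o(1)$.

Put $d_j:=p_j(1-p_j)$ for $j\notin H$, and $\chi:=z-\E z=\mu(w-r)$. From (\ref{sp1}) and the triangle inequality,
\[
\E\|z\|^2=1+O(K^{-1/2}),\qquad\E\|\chi\|^2\le\E\|z-u\|^2=O(1/K).
\]
For $\Phi=\kappa\|\cdot\|^2-P-R$ we have $\E\Phi(w-r)=\tau^2\sum_jd_j\Phi(e_j)\ge0$. So (\ref{sp2}) gives $\E\Phi(z-u)\ge-o(1)$. Now $P(z-u)=P(z)$ and $\E R(\chi)\le\E R(z-u)$. Together with (\ref{sp1}), this yields
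\begin{equation}\label{A5}
\E P(z)-\E\|z\|^2+\E R(\chi)\le(\kappa/K-1)\E\|z\|^2+o(1).
\end{equation}
Define
\[
X:=\E\Top(z)+1/K,\qquad Y:=\E R(\chi)+1/K .
\]
By (\ref{A2}) and (\ref{A5}),
\begin{equation}\label{A6}
X+Y\le(1-4\gamma)\frac{8\mu L}K,\qquad\mbox{and hence}\qquad\frac1{8L}\le\frac XY\le8L .
\end{equation}
The remaining steps contradict the first of these inequalities.

\emph{Step 2: the total variance of the rows in $S$.}
Let $\Psi:=P-\|\cdot\|^2$ and $z_1:=h+w=u+\chi/\mu$. By (\ref{A5}), $\E\Psi(z)\le O(L/K)$ and $\E\Psi(z_1)\le4\E P(z)=O(1)$. The associated bilinear form satisfies
\[
\E\Psi(z,z_1)=\frac{\E P(\chi)-\E\|\chi\|^2}\mu-\langle\E z,u\rangle\le\frac{\E P(\chi)}\mu-1+O(K^{-1/2}).
\]
Expanding $\E\Psi(z+K^{-1/2}z_1)\ge-o(1)$ shows that $\E\Psi(z,z_1)\ge-O(L/\sqrt K)$. Since $\E\Gamma(\chi)\le Y$, we conclude that
\begin{equation}\label{A7}
\E Q(\chi)=\sum_{i\in S}\sum_{j\notin H}d_jc_{ij}^2\ge\mu-O(L/\sqrt K),\qquad c_{ij}:=\mu\tau\sgn(u_j)(b_i)_j .
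\end{equation}
By (\ref{A4}), each row contributes at most $\kappa\tau^2=o(1)$ to this sum. So $m_0\to\infty$, and the factor in (\ref{A3}) is $1-o(1)$.

\emph{Step 3: a sparse vector on which $R$ is small.}
Let $\tilde e:=(D^*x_0)_{T^c}$ and $\tilde u:=v-2\tilde e=v_T+u_{T^c}$. The choice of $\ell$ gives
\[
\|\tilde e\|_\infty\le\sigma(\delta k)^{-1/q},\qquad\|\tilde e\|_1\le\sigma(\delta k)^{1-1/q}.
\]
Splitting $\tilde e$ into blocks of size $s$, in decreasing order of magnitude, we get
\[
\sqrt{R(\tilde u)}=2\sqrt{R(\tilde e)}\le2\sqrt\kappa\,\big(\sqrt s\,\|\tilde e\|_\infty+\|\tilde e\|_1/\sqrt s\big)=o(1).
\]
By (\ref{cone}), Lemma \ref{lem:sp} also applies to $\tilde u$, with the same $\tau$ and $w$. For the corresponding vector $\tilde z$,
\[
\E\|\tilde z-\tilde u\|^2\ge\E\|\chi\|^2\ge\E Q(\chi)/\kappa .
\]
Hence (\ref{sp1}), the triangle inequality and (\ref{A7}) give
\[
\|\tilde u\|\ge(\sqrt K-1)\big(\E Q(\chi)/\kappa\big)^{1/2}-o(1)\ge\tfrac23 .
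\]
By Markov's inequality, with probability at least $\frac35-o(1)$,
\begin{equation}\label{A8}
\eta\mbox{ is regular},\qquad\|\chi\|^2\le5\E\|\chi\|^2,\qquad R(\chi)\le5Y .
\end{equation}
For such an outcome, let $f$ be the unit vector in the direction of $\tilde u+\chi/\mu=\tilde u_H+w$. It is supported in $H\cup\{j:\eta_j=1\}$, a set of size at most $s$, and
\begin{equation}\label{A9}
R(f)=O(L/K),\qquad Q(f)\le\kappa .
\end{equation}
In particular, (\ref{A3}) shows that $J\ge1$. Put $\xi:=\sqrt{X/J}$ and $V_i:=\langle b_i,z\rangle$.

\emph{Step 4: choice of an outcome.}
The variable $\Xi:=\sqrt{\Top(z)}$ is the maximum of $\langle b(y),z\rangle$ over $J$-sparse unit vectors $y$. Let $\eta'$ be an independent copy of $\eta$. Replacing $\eta_j$ by $\eta'_j$ lowers $\Xi$ by at most $\tau|b(y)_j|\,|\eta_j-\eta'_j|$, where $y$ is a maximizer for $\eta$. Also $\E[(\eta_j-\eta_j')^2\mid\eta]\le\eta_j+p_j$. Lemma \ref{lem:es} and (\ref{A4}) give $\Var\Xi\le3\kappa\tau^2=o(1)$.

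Thus $\Top(z)\le X$ with probability $1-o(1)$. On this event fewer than $J$ of the $|V_i|$ exceed $\xi$, so $\sum_i(|V_i|-\xi)_+^2\le X$. On the complement, this sum is at most $Q(z)$, which has bounded second moment. Therefore
\begin{equation}\label{A10}
\sum_{i\in S}\E(|V_i|-\xi)_+^2\le2X .
\end{equation}

Let $G:=\{j:\eta_j=1,\ \eta_j'=0\}$. It contains each $j\notin H$ independently with probability $d_j$. Put
\[
\omega_i^2:=\sum_{j\in G}c_{ij}^2,\qquad S_0:=\{i\in S:\omega_i\le4\xi\}.
\]
Let $V_i'$ be formed from $\eta'$. Given all the $|\eta_j-\eta_j'|$, the difference $V_i-V_i'$ is a Rademacher sum with second moment $\sum_jc_{ij}^2(\eta_j-\eta_j')^2\ge\omega_i^2$. The conditional triangle inequality in $L^2$ gives
\[
\E(\omega_i-2\xi)_+^2\le\E(|V_i-V_i'|-2\xi)_+^2\le4\E(|V_i|-\xi)_+^2 .
\]
For $i\notin S_0$ we have $\omega_i^2\le4(\omega_i-2\xi)^2$. Hence $\E\sum_{i\in S\setminus S_0}\omega_i^2\le32X$, and with probability at least $\frac45$,
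\begin{equation}\label{A11}
\sum_{i\in S\setminus S_0}\omega_i^2\le160X .
\end{equation}

Call a pair $(i,j)$, with $i\in S$ and $j\notin H$, \emph{large} if $|c_{ij}|>\xi/L^2$. With probability $1-o(1)$,
\begin{gather}
\mu^2\tau^2\sum_{j\in G}R(e_j)\le Y,\qquad\sum_{i\in S}\omega_i^2\ge\mu-O(L/\sqrt K),\label{A12}\\
\sum_{(i,j)\ \mathrm{large}}d_jc_{ij}^2\le\frac1K+\sum_{(i,j)\ \mathrm{large},\ j\in G}c_{ij}^2 .\label{A13}
\end{gather}
Indeed, each of the three random quantities is a sum over $j$ of independent terms in $[0,\kappa\tau^2]$, with total mean $O(1)$. Its variance is therefore $o(1)$.

We fix an outcome satisfying (\ref{A8}) and (\ref{A11})--(\ref{A13}). From now on $f$, $G$, $\omega_i$ and $S_0$ are deterministic.

\emph{Step 5: most measurements of $f$ are large.}
Let $G'\subseteq G$ and $1\le\Lambda\le L^7$ satisfy $\Lambda\mu^2\tau^2\sum_{j\in G'}R(e_j)\le Y$. Put $\beta_i^2:=(\Lambda/Y)\sum_{j\in G'}c_{ij}^2$. We claim that all but at most $JK^{1-\gamma/3}$ rows $i\in S_0$ satisfy
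\begin{equation}\label{A14}
\langle b_i,f\rangle^2\ge(1-\gamma)\Big(\frac1J+2L\beta_i^2\Big).
\end{equation}

With independent standard normal $g_j$, let $\zeta:=\mu\tau\sqrt{\Lambda/Y}\sum_{j\in G'}g_je_j$. Then $\langle b_i,\zeta\rangle$ is centered Gaussian with variance $\beta_i^2$. For $i\in S_0$, inequality (\ref{A6}) gives $\beta_i^2\le128L^8/J\le L^{10}/J$. Moreover,
\[
\E R(\zeta)\le1,\qquad\Var R(\zeta)\le2\kappa KL^7\tau^2,\qquad\E\langle f,\zeta\rangle^2\le KL^7\tau^2 .
\]
So the event $\mathcal G:=\{R(\zeta)\le1+1/K,\ |\langle f,\zeta\rangle|\le1/K\}$ has probability $1-o(1)$, uniformly in $G'$ and $\Lambda$. The vectors $f+y\zeta$ are $s$-sparse. On $\mathcal G$, inequalities (\ref{A3}) and (\ref{A9}) give
\begin{equation}\label{A15}
\Low(f+y\zeta)\ge1-y^2-1/L\qquad(0\le y\le1).
\end{equation}

Let $i\in S_0$ violate (\ref{A14}), and define $\phi\in[0,\frac\pi2)$ by $\tan\phi=\beta_i\sqrt{2LJ}$. Since
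\[
(1/J+2L\beta_i^2)^{1/2}=J^{-1/2}\cos\phi+\beta_i\sqrt{2L}\sin\phi,
\]
we can write $\langle b_i,f\rangle=f'+f''$ with
\[
|f'|\le\sqrt{(1-\gamma)/J}\,\cos\phi,\qquad|f''|\le\beta_i\sqrt{2(1-\gamma)L}\,\sin\phi .
\]
Let $y_i\le1$ be the least positive multiple of $1/L$ that is at least $\sqrt{1-\gamma/2}\,\sin\phi$. Consider the event
\[
\mathcal E_i:=\big\{|f''+y_i\langle b_i,\zeta\rangle|\le\gamma/(10\sqrt J)\big\}.
\]
Since $y_i^2\le(1-\gamma/2)\sin^2\phi+3/L$, on $\mathcal E_i$ we have
\[
J\langle b_i,f+y_i\zeta\rangle^2<(1-\gamma)\cos^2\phi+\gamma/4\le1-y_i^2-1/L .
\]
By (\ref{A15}), on $\mathcal G$ fewer than $J$ of these events occur for each value of $y_i$. There are at most $L$ values, so $\sum_i\Prob(\mathcal E_i\cap\mathcal G)\le LJ$.

If $\beta_i=0$, then $\mathcal E_i$ is certain. Otherwise it says that a standard normal variable lies in an interval of half-length at least $\gamma/(10L^5)$. The center of this interval has modulus at most
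\[
\sqrt{2L(1-\gamma)/(1-\gamma/2)}\le\sqrt{(2-\gamma)L}.
\]
Thus $\Prob(\mathcal E_i)\ge\frac\gamma{30}L^{-5}K^{-1+\gamma/2}$, and $\Prob(\mathcal E_i\cap\mathcal G)$ is at least half of this bound. The number of violating rows is at most $60\gamma^{-1}L^6JK^{1-\gamma/2}\le JK^{1-\gamma/3}$, as claimed.

\emph{Step 6: large pairs carry little variance.}
Let $n_0:=\lceil L^7\rceil$. Each term of the first sum in (\ref{A12}) is $o(1)$. So we can partition $G$ greedily into $n_0$ sets $G'$, each contributing at most $2Y/n_0$ to that sum. Apply Step 5 to each of them with $\Lambda=n_0/2$.

Suppose that $i\in S_0$ belongs to a large pair $(i,j)$ with $j\in G'$. By (\ref{A6}), $\beta_i^2\ge L^2/(16J)$. If (\ref{A14}) holds for this row, then $\langle b_i,f\rangle^2\ge L^3/(16J)$. Since $Q(f)\le\kappa$, the number of rows of $S_0$ belonging to a large pair with $j\in G$ is at most
\[
16\kappa J/L^3+n_0JK^{1-\gamma/3}=O(JK/L^3).
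\]
Each of them has $\omega_i^2\le16X/J=O(L/(JK))$. Together with (\ref{A11}) and (\ref{A13}), this proves
\begin{equation}\label{A16}
\sum_{(i,j)\ \mathrm{large}}d_jc_{ij}^2=O(L^{-2}).
\end{equation}

\emph{Step 7: there are many rows.}
In this step $\eta$ is again random. Let $W_i$ be the sum of $c_{ij}(\eta_j-p_j)$ over those $j$ for which $(i,j)$ is not large, and let $\varsigma_i^2:=\Var W_i$. By (\ref{A7}) and (\ref{A16}), $\sum_{i\in S}\varsigma_i^2\ge\mu-O(L^{-2})$.

Suppose that $\varsigma_i^2\ge(1+\gamma)\xi^2/(2L)$, and put
\[
y:=\varsigma_i\big(1+\sqrt{2L/(1+\gamma)}\big)\ge\varsigma_i+\xi .
\]
The summands of $W_i$ are bounded by $\xi/L^2$, and $y\xi/L^2=O(\varsigma_i^2/L)$. Lemma \ref{lem:kol}, applied with $\gamma/4$, gives $\Prob(\pm W_i>y)\ge K^{-1+\gamma/4}$ for either sign. Using Jensen's inequality and choosing the sign of $\E V_i$, we get
\[
\E(|V_i|-\xi)_+^2\ge\E(|\E V_i+W_i|-\xi)_+^2\ge\varsigma_i^2K^{-1+\gamma/4}.
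\]
By (\ref{A10}), these rows contribute at most $2XK^{1-\gamma/4}=O(L^{-2})$ to $\sum_i\varsigma_i^2$. Every other row contributes less than $(1+\gamma)X/(2LJ)$. Consequently,
\begin{equation}\label{A17}
\frac{|S|}J\ge(1-\gamma)\frac{2\mu L}X .
\end{equation}

\emph{Step 8: the contradiction.}
Apply Step 5 with $G'=G$ and $\Lambda=1$, so that $\beta_i^2=\omega_i^2/Y$. Let $S_1$ be the set of rows in $S_0$ that satisfy (\ref{A14}). We have $|S_0\setminus S_1|\le JK^{1-\gamma/3}$, and (\ref{A11}) gives $|S\setminus S_0|\le10J$. Since $2\mu L/X\ge K/4$, inequality (\ref{A17}) implies
\[
\frac{|S_1|}J\ge(1-2\gamma)\frac{2\mu L}X .
\]
By (\ref{A11}) and (\ref{A12}),
\[
\sum_{i\in S_1}\omega_i^2\ge\mu-O(L/\sqrt K)-160X-16XK^{1-\gamma/3}\ge(1-2\gamma)\mu .
\]
Summing (\ref{A14}) over $S_1$ and using (\ref{A6}), we obtain
\[
\kappa\ge Q(f)\ge(1-3\gamma)\,2\mu L\Big(\frac1X+\frac1Y\Big)\ge(1-3\gamma)\frac{8\mu L}{X+Y}\ge\frac{1-3\gamma}{1-4\gamma}K\ge(1+\gamma)K .
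\]
For $K\ge K_0(\gamma)$, this contradicts $\kappa\le K+8\log K$.
\end{proof}

\end{document}
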